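\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Independent agents restore deadlock in a discrete-choice\\ LQG mean-field game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the two-choice min-Linear Quadratic Gaussian (LQG) mean-field game, noisy agents on a line steer toward one of two symmetric destinations and pay for straying from the population mean. When all agents give this penalty the same weight, a large weight is known to destabilize the evenly split (deadlock) equilibrium and to produce consensus equilibria. This paper asks whether that conclusion survives when the weight varies across the population. We keep the standard Gaussian initial state and the parameter regime of the known result, and allow an arbitrary distribution of nonnegative weights. We show that deadlock is the unique equilibrium exactly when the gain of a linearized self-consistency map is at most one, and we determine this gain up to factors that do not depend on the distribution. We then multiply all weights by a common factor $Q$, with the other parameters fixed. If any positive fraction $\theta$ of the agents has weight zero, deadlock is the only equilibrium for all large $Q$. When the remaining agents are identical and $\theta$ is small, consensus exists on a single interval of $Q$, whose upper end is asymptotic to an explicit multiple of $\theta^{-2}$. If instead the fraction of unscaled weights below $x$ is asymptotic to a multiple of $x^\alpha$ as $x\to0$, the gain diverges with $Q$ if and only if $\alpha\ge3/4$. For some distributions, consensus appears and disappears infinitely often.
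\end{abstract}

\section{Introduction}
The members of a group that must settle on one of several options are seldom pure imitators, and they are seldom alike. Honeybee scouts combine recruitment with independent assessment of nest sites \citep{list}, and the choice made by a fish school can be reversed by adding individuals who have no preference \citep{couzin}. Mathematical models of such decisions usually contain a parameter that measures the strength of social influence. A recurring conclusion, in static games \citep{brock} as well as in networked opinion dynamics \citep{gray}, is that indecision gives way to consensus once this parameter is large enough.

Mean-field games (MFGs) allow the same question to be posed for agents who plan ahead \citep{huang,lasry}. Games that reward imitation can have several equilibria \citep{bardi}, and individual preferences can add polarized ones \citep{daipra}. The present work concerns the min-LQG game of \citet{salhab}, in which each agent balances control effort, distance from the population mean, and terminal distance from the nearest destination. Those authors allowed finitely many types of agents, proved that equilibria are the fixed points of a finite-dimensional map, and observed multiple equilibria numerically. \citet{lori} recently treated identical agents on a line with two symmetric destinations. They proved that the slope of the map at the symmetric (deadlock) equilibrium is at least a constant times $q^{1/4}$ when the social effect $q$ is large. Strong conformity therefore destabilizes deadlock and creates a pair of consensus equilibria.

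We ask whether strong conformity still does so when a few agents care little, or not at all, about conforming. Static models suggest that it should. In the logit model of \citet{brock}, a fraction $\theta$ of unbiased agents without a social term only multiplies the effective interaction by $1-\theta$, and the others can make up for this by conforming more. Majority-type dynamics lose order when inflexible agents or independent updates exceed a positive threshold \citep{galam,nyczka}. The closest precedent for our answer is the voter model, where a few zealots on each side prevent a robust majority \citep{mobilia}. That model has neither optimizing agents nor an adjustable social effect.

In the min-LQG game the answer is negative. In the setting of \citet{lori}, \emph{any} positive fraction of independent agents makes deadlock the \emph{unique} equilibrium once the social effect of the others is large enough. The reason is a competition between two scales. Conformists with social effect $q$ finish in a cluster of width $q^{-1/4}$, which is the source of the gain $q^{1/4}$. The independent agents split evenly, and so tether this cluster to within $(\theta q)^{-1/2}$ of the midpoint between the destinations. For $q\gg\theta^{-2}$ the tether is shorter than the width of the cluster, and no majority can sustain itself.

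Our analysis covers an arbitrary distribution of social effects. We solve the individual problem in closed form and obtain a self-consistency map on profiles of choices, indexed by the social effect. The norm of its linearization at deadlock, which we call the gain, decides uniqueness exactly. We bound the gain above and below by constant multiples of one explicit functional of the distribution. It follows that exactly independent agents are not needed for the effect. If the distribution has a power-law lower tail with exponent $\alpha$, then strong social pressure produces consensus for all admissible values of the other parameters precisely when $\alpha\ge3/4$.

Section \ref{sec:model} formulates the game and solves the individual problem. Section \ref{sec:G} derives the self-consistency map, and Section \ref{sec:lin} relates its linearization to the set of equilibria. The main results are stated and proved in Section \ref{sec:main}.

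\section{The min-LQG discrete choice MFG with unequal social effects}\label{sec:model}
A representative agent has the scalar dynamics
\begin{equation}
dx=(ax+bu)\,dt+\sigma\,dw,\qquad x(0)\sim\mathcal N(0,1).
\end{equation}
The agent knows its own social effect $q\ge0$, which we call its type. Given a continuous mean trajectory $X$, it minimizes
\begin{equation}\label{eq:cost}
\E\left\{\int_0^T\Big(\frac q2(x-X)^2+\frac r2u^2\Big)dt+\frac C2\min_{\pm}\,(x(T)\pm y)^2\right\}
\end{equation}
over progressively measurable, square integrable controls. As in \citet{lori}, we assume throughout that $a,b,r,\sigma,T,y>0$ and $C>ar/b^2$. The one change is that $q$ is drawn from a probability measure $\nu$ on $[0,\infty)$, independently of $x(0)$ and $w$. Agents with $q=0$ are called \emph{independent}.

Let $X_q(t)$ be the mean state of an optimally controlled agent of type $q$. An \emph{equilibrium} is a trajectory $X\in C[0,T]$ such that
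\begin{equation}\label{eq:consistency}
X(t)=\int X_q(t)\,\nu(dq),\qquad 0\le t\le T.
\end{equation}
We describe the choices of type $q$ by the \emph{margin} $m(q)=\E\sgn x(T)$, which is the share ending nearer to $y$ minus the share ending nearer to $-y$.

The symbols $\lesssim$ and $\asymp$ denote one-sided and two-sided bounds with positive constants. Unless stated otherwise, the constants depend only on $a,b,r,\sigma,T,C,y$. In particular, they do not depend on $\nu$.

\subsection{Solution of the individual problem}
Set
\[
\beta=\frac{b^2}r,\quad \eta=\frac\beta{\sigma^2},\quad k=\beta C-a>0,\quad D=\beta Cy,\quad \zeta=\frac D{\sigma^2},\quad \Delta=\Delta(q)=\sqrt{a^2+\beta q}.
\]
Let $\mathcal H=\beta^{-1}(-\partial_t^2+a^2)$ be the self-adjoint operator on $L^2(0,T)$ with boundary conditions $e(0)=0$ and $\dot e(T)+ke(T)=0$. The operator $\beta^{-1}(\mathcal H+q)^{-1}$ has the symmetric, nonnegative kernel
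\begin{equation}
\Gamma_q(t,t')=\frac{\sinh\Delta t}{\Delta}\,\frac{\ell(t')}{\ell(0)}\quad(t\le t'),\qquad
\ell(t)=\Delta\cosh\Delta(T-t)+k\sinh\Delta(T-t).
\end{equation}
We write $P_q=q(\mathcal H+q)^{-1}$ and
\begin{equation}\label{eq:s}
s(q)=\Gamma_q(T,T)=\frac1{\Delta\coth\Delta T+k},\qquad
\rho(q)=\frac{\ell(T)}{\ell(0)}=\frac{\Delta\,s(q)}{\sinh\Delta T}.
\end{equation}
The function $s$ is strictly decreasing, and
\begin{equation}\label{eq:sasym}
s(q)\sim(\beta q)^{-1/2},\qquad qs'(q)/s(q)\to-\tfrac12\qquad(q\to\infty).
\end{equation}
Let $\mu_1<\mu_2<\cdots$ be the eigenvalues of $\mathcal H$, let $e_n$ be its normalized eigenfunctions, and put $c_n=e_n(T)^2/\beta$. Appendix \ref{app:H} shows that
\begin{equation}\label{eq:spec}
\mu_n\asymp n^2,\qquad c_n\asymp1,\qquad
\Gamma_q(t,T)=\sum_{n}\frac{e_n(T)e_n(t)}{\beta(\mu_n+q)},\qquad s(q)=\sum_n\frac{c_n}{\mu_n+q}.
\end{equation}
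Finally, let $\varphi_\tau$ be the density of $\mathcal N(0,\tau)$, let $\xi\sim\mathcal N(0,1)$, and define
\begin{equation}\label{eq:M}
Z_\tau=\varphi_\tau*e^{\zeta|\cdot|},\qquad F_\tau=\frac{Z_\tau'}{\zeta Z_\tau},\qquad
M_q(h)=\E\,F_{\sigma^2s(q)}\big(h+\rho(q)\xi\big).
\end{equation}
Thus $F_\tau(z)$ is the mean of $\sgn x$ under the density proportional to $e^{\zeta|x|}\varphi_\tau(x-z)$.

\begin{lemma}\label{lem:br}
The optimal response of type $q$ to $X\in C[0,T]$ has margin and mean
\begin{equation}\label{eq:br}
m(q)=M_q\big((P_qX)(T)\big),\qquad X_q=P_qX+D\,m(q)\,\Gamma_q(\cdot,T).
\end{equation}
\end{lemma}

\begin{proof}
By \citet[Theorems 1 and 2 of the arXiv version]{salhab}, the optimal control is unique and equals $-(b/r)\partial_xV$, where the Hopf--Cole transform $e^{-\eta V}$ of the value function solves the backward equation of the uncontrolled process with killing rate $\eta q(x-X)^2/2$. The optimal drift $ax+\sigma^2\partial_x\log e^{-\eta V}$ is therefore that of a Doob transform, as is familiar from path integral control \citep{kappen}. Given $x(0)$, the law of the optimal path has a density with respect to the uncontrolled law, proportional to the exponential of $-\eta$ times the state costs in Eq.~\eqref{eq:cost}. Up to a constant factor, this is
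\[
\exp\Big(-\frac{\eta q}2\int_0^Tx^2dt-\frac{\eta C}2x(T)^2\Big)\cdot
\exp\Big(\eta q\int_0^TXx\,dt\Big)\cdot\exp\big(\zeta|x(T)|\big).
\]
We apply the three factors in turn.

The first factor alone gives the optimal law of the LQG problem with $X=0$ and $y=0$. Its drift is $A_0(t)x$, where the Riccati equation reads $\dot A_0+A_0^2=\Delta^2$, $A_0(T)=-k$. Hence $A_0=\dot\ell/\ell$. This law is Gaussian, with mean $x(0)\ell(t)/\ell(0)$ and covariance
\[
\sigma^2\ell(t)\ell(t')\int_0^{t\wedge t'}\ell^{-2}=\sigma^2\Gamma_q(t,t').
\]
The second factor preserves the covariance and adds $\eta q\sigma^2\int\Gamma_q(\cdot,t')X(t')dt'=P_qX$ to the mean. At this stage $x(T)\sim\mathcal N(z,\tau)$, with $z=\rho(q)x(0)+(P_qX)(T)$ and $\tau=\sigma^2s(q)$. After the third factor, $\sgn x(T)$ has mean $F_\tau(z)$. By Gaussian integration by parts, this factor adds $\zeta\sigma^2\Gamma_q(t,T)F_\tau(z)$ to the mean of $x(t)$. Averaging over $x(0)$ gives Eq.~\eqref{eq:br}.
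\end{proof}

\section{Properties of the self-consistency map $G$}\label{sec:G}
\subsection{Reduction to a map on profiles}
A \emph{profile} is a Borel function $m:[0,\infty)\to[-1,1]$. Define
\begin{equation}\label{eq:K}
A(\mu)=\int\frac{\mu}{\mu+q}\,\nu(dq),\qquad A_n=A(\mu_n),\qquad
K(q,p)=D\sum_{n\ge1}\frac{c_n}{A_n(\mu_n+q)(\mu_n+p)}.
\end{equation}
Since $A(\mu)$ is nondecreasing and $A(\mu)/\mu$ is nonincreasing, we have $A_n\ge A_1>0$ and $A_n\asymp A(n^2)$. The kernel $K$ is symmetric, strictly positive, bounded and continuous. The self-consistency map is
\begin{equation}\label{eq:G}
G(m)(q)=M_q\big(h^m(q)\big),\qquad h^m(q)=q\int K(q,p)\,m(p)\,\nu(dp).
\end{equation}
Let $\langle m\rangle_n$ denote the average of $m$ under the probability measure proportional to $\nu(dp)/(\mu_n+p)$. Then
\begin{equation}\label{eq:havg}
h^m(q)=D\sum_n\frac{c_n\,q}{\mu_n(\mu_n+q)}\,\langle m\rangle_n,
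\qquad\text{so that}\qquad |h^m(q)|\lesssim\min(q,1)\sup|m|.
\end{equation}
These averages favor small types: the less an agent conforms, the more its choice counts.

\begin{theorem}\label{th:red}
Assigning to an equilibrium its profile of margins gives a bijection between the equilibria and the fixed points of $G$.
\end{theorem}

\begin{proof}
By Appendix \ref{app:H}, the norm of $P_q$ on $C[0,T]$ is at most $\beta q/(a^2+\beta q)<1$. Hence $\int P_q\,\nu(dq)$ has norm less than one, and for each profile $m$ the equation
\begin{equation}\label{eq:Xm}
X=\int P_qX\,\nu(dq)+D\int m(p)\,\Gamma_p(\cdot,T)\,\nu(dp)
\end{equation}
has a unique solution $X^m\in C[0,T]$. Taking its inner product with $e_n$ gives
\[
A_n\int_0^TX^me_n\,dt=\frac{De_n(T)}\beta\int\frac{m(p)}{\mu_n+p}\,\nu(dp).
\]
Parseval's identity and Eq.~\eqref{eq:spec} then yield
\[
(P_qX^m)(T)=\beta q\int_0^T\Gamma_q(t,T)X^m(t)\,dt=h^m(q).
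\]
By Lemma \ref{lem:br}, the optimal responses to $X^m$ have margins $G(m)$. If $X$ is an equilibrium with margins $m$, then Eqs.~\eqref{eq:consistency} and \eqref{eq:br} show that $X=X^m$, and so $m=G(m)$. Conversely, if $m=G(m)$, then Eq.~\eqref{eq:Xm} is the consistency condition for $X^m$.
\end{proof}

\subsection{Symmetry, monotonicity and concavity}
We call $\chi(q)=M_q'(0)$ the \emph{susceptibility} of type $q$. The following lemma is proved in Appendix \ref{app:M}. Its concavity statement is an inequality of Griffiths--Hurst--Sherman type \citep{ellis}, which has a short direct proof here.

\begin{lemma}\label{lem:M}
\begin{enumerate}
\item[(i)] The function $M_q:\mathbb R\to(-1,1)$ is odd, strictly increasing, and strictly concave on $[0,\infty)$. Both $M_q(h)$ and $M_q'(h)$ are jointly continuous in $(q,h)$.
\item[(ii)] The function $\chi$ is positive and strictly increasing, and $\chi(q)\le\zeta+\sqrt{2/(\pi\sigma^2s(q))}$.
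\item[(iii)] As $q\to\infty$, we have $\chi(q)\sim\sqrt{2/\pi}\,\sigma^{-1}(\beta q)^{1/4}$ and $q\chi'(q)/\chi(q)\to1/4$. In particular, $\chi(q)\asymp(1+q)^{1/4}$ on $[0,\infty)$.
\end{enumerate}
\end{lemma}

It follows that $G$ is odd and order preserving. By dominated convergence, it also preserves pointwise limits of sequences of profiles. The fixed point $m=0$, for which $X=0$, is the \emph{deadlock}. A \emph{consensus} is a fixed point with the same strict sign at every $q>0$. Every fixed point has $m(0)=0$, so independent agents always split evenly.

\section{The symmetric fixed point and the linearized map}\label{sec:lin}
\subsection{Linearization around $m=0$}
The directional derivative of $G$ at deadlock is $\mathcal Lm=\chi h^m$. We consider it on the Hilbert space
\[
\mathcal E_\nu=L^2\Big((0,\infty),\ \frac{\nu(dq)}{q\chi(q)}\Big),
\]
with inner product $(\cdot,\cdot)$ and with functions extended by $m(0)=0$. By Eq.~\eqref{eq:K},
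\[
\mathcal Lm=\sum_n(g_n,m)\,g_n,\qquad g_n(q)=\sqrt{\frac{Dc_n}{A_n}}\;\frac{q\chi(q)}{\mu_n+q}.
\]
The Gram matrix of the $g_n$ is
\begin{equation}\label{eq:B}
B_{jn}=D\sqrt{\frac{c_jc_n}{A_jA_n}}\int\frac{q\chi(q)}{(\mu_j+q)(\mu_n+q)}\,\nu(dq).
\end{equation}
Since $\sum_n(\mu_n+q)^{-2}\lesssim(1+q)^{-3/2}$ and $A_n\ge A_1$, its trace is finite. Thus $\mathcal L$ is compact, self-adjoint and positive semidefinite. We define the \emph{gain} by
\[
\Lambda(\nu)=\|\mathcal L\|_{\mathcal E_\nu}=\|B\|_{\ell^2},
\]
with $\Lambda(\delta_0)=0$. The inequalities $B_{11}\le\Lambda\le\tr B$ give the first estimate
\begin{equation}\label{eq:rough}
\frac{\int q(1+q)^{-7/4}\,\nu(dq)}{\int(1+q)^{-1}\,\nu(dq)}\ \lesssim\ \Lambda(\nu)\ \lesssim\
\frac{\int q(1+q)^{-5/4}\,\nu(dq)}{\int(1+q)^{-1}\,\nu(dq)}.
\end{equation}
By the Cauchy--Schwarz inequality, the series for $\mathcal Lm$ converges absolutely at every point, and
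\begin{equation}\label{eq:pointwise}
|\mathcal Lm(q)|\le C_\nu\,\|m\|\,q(1+q)^{-1/2}
\end{equation}
with a constant $C_\nu$ that depends on $\nu$.

\subsection{Uniqueness of deadlock and emergence of consensus}
The gain determines the global behavior of $G$. The proof combines monotone iteration, which is standard for submodular MFGs \citep{dianetti}, with the uniqueness argument of \citet{brezis} for sublinear equations.

\begin{theorem}\label{th:threshold}
\begin{enumerate}
\item[(i)] If $\Lambda(\nu)\le1$, deadlock is the only equilibrium, and the iterates of every profile converge to it pointwise.
\item[(ii)] If $\Lambda(\nu)>1$, there are exactly two consensus equilibria, $m_+\ge0$ and $-m_+$, and every equilibrium satisfies $|m|\le m_+$. The iterates of every profile $m\ge0$ with $\int m\,d\nu>0$ converge pointwise to $m_+$. In particular, deadlock is an unstable fixed point.
\end{enumerate}
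\end{theorem}

\begin{proof}
\textbf{Step 1: The largest fixed point.}
The iterates $G^j(1)$ decrease to a fixed point $m_+\ge0$, and $|G^j(m)|\le G^j(1)$ for every profile $m$. Hence every fixed point satisfies $|m|\le m_+$. If $m\ge0$ is a nonzero fixed point, then $\int m\,d\nu>0$, since otherwise $h^m=0$. As $K>0$, both $h^m$ and $m$ are then strictly positive on $(0,\infty)$.

\textbf{Step 2: If $m_+\ne0$, then $\Lambda>1$.}
Strict concavity gives $0<m_+<\chi h^{m_+}$ on $(0,\infty)$. Together with Eq.~\eqref{eq:havg}, this gives $m_+(q)\lesssim\min(q,1)$, so $m_+$ is a nonzero element of $\mathcal E_\nu$. Therefore $\|m_+\|^2<(m_+,\mathcal Lm_+)\le\Lambda\|m_+\|^2$. With Step 1, this proves (i).

\textbf{Step 3: If $\Lambda>1$, then $m_+\ne0$.}
For a sufficiently large compact interval $I\subset(0,\infty)$, the operator $\mathbf 1_I\mathcal L\mathbf 1_I$ has norm $\Lambda_I>1$. Its kernel is nonnegative, so the modulus of a maximizer of its Rayleigh quotient is again a maximizer. We obtain a nonzero eigenfunction $\psi\ge0$. We take the representative $\psi=\Lambda_I^{-1}\mathbf 1_I\chi h^\psi$, which is bounded by Eq.~\eqref{eq:pointwise}. By Lemma \ref{lem:M}(i), $M_q(h)\ge\Lambda_I^{-1}\chi(q)h$ for all $q\in I$ and all sufficiently small $h\ge0$. Hence $G(\epsilon\psi)\ge\epsilon\psi$ for all small $\epsilon>0$, and the iterates of $\epsilon\psi$ increase to a nonzero fixed point.

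\textbf{Step 4: Uniqueness and attraction.}
Let $m\ge0$ be a nonzero fixed point, and write $h=h^m$ and $h_+=h^{m_+}$. Then $0<h\le h_+$ on $(0,\infty)$. The symmetry of $K$ gives
\[
0=\int_{(0,\infty)}\frac{mh_+-m_+h}{q}\,\nu(dq)
=\int_{(0,\infty)}\frac{hh_+}q\left(\frac{M_q(h)}h-\frac{M_q(h_+)}{h_+}\right)\nu(dq).
\]
Since $M_q(h)/h$ is strictly decreasing for $h>0$, it follows that $m=m_+$ holds $\nu$-almost everywhere. Applying $G$ gives equality everywhere. Finally, if $m\ge0$ is any profile with $\int m\,d\nu>0$, then $G(m)$ is continuous and positive on $I$. Thus $\epsilon\psi\le G(m)\le1$ for small $\epsilon$, and the iterates of both bounds converge to $m_+$.
\end{proof}

\subsection{Dependence of the gain on the distribution}
We will see that raising the agents' social effects can lower the gain. Raising them in the stronger sense of the likelihood ratio order cannot.

\begin{lemma}\label{lem:lr}
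Let $\nu\ne\tilde\nu$ have densities $f,\tilde f$ with respect to a common measure, and suppose that $f(q)\tilde f(p)\ge f(p)\tilde f(q)$ whenever $q<p$. Then $\Lambda(\nu)<\Lambda(\tilde\nu)$.
\end{lemma}

\begin{proof}
The case $\nu=\delta_0$ follows from Eq.~\eqref{eq:rough}. Otherwise, let $\psi\ge0$ be an eigenfunction for $\Lambda(\nu)$, defined at every point by
\[
\Lambda(\nu)\psi(q)=D\chi(q)\sum_n\frac{c_n\,q}{\mu_n(\mu_n+q)}\langle\psi\rangle_n.
\]
It is strictly increasing by Lemma \ref{lem:M}(ii), and it belongs to $\mathcal E_{\tilde\nu}$ by Eq.~\eqref{eq:pointwise}. When $\nu$ is replaced by $\tilde\nu$, the average $\langle\psi\rangle_n$ changes by a positive multiple of the integral, over $q<p$, of
\[
\big(\psi(p)-\psi(q)\big)\,\frac{f(q)\tilde f(p)-f(p)\tilde f(q)}{(\mu_n+q)(\mu_n+p)}.
\]
This integrand is nonnegative, and it vanishes almost everywhere only if $\nu=\tilde\nu$. So every average increases strictly. In particular, $\psi$ is nonzero in $\mathcal E_{\tilde\nu}$, and the linearized map of $\tilde\nu$ satisfies $\tilde{\mathcal L}\psi>\Lambda(\nu)\psi$ on $(0,\infty)$. Taking the inner product with $\psi$ in $\mathcal E_{\tilde\nu}$ proves the claim.
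\end{proof}

\section{Stability analysis under strong social pressure, and the return of deadlock}\label{sec:main}
Fix a random variable $\lambda\ge0$ that describes the relative conformity of an agent, and let $\nu_Q$ be the law of $q=Q\lambda$. We call $Q>0$ the \emph{social pressure}. The game of \citet{lori} is the case $\lambda=1$. Our first main theorem concerns populations that contain independent agents.

\begin{theorem}\label{th:atom}
\begin{enumerate}
\item[(i)] If $\Prob(\lambda=0)>0$, then $\Lambda(\nu_Q)\to0$ as $Q\to\infty$. Hence deadlock is the only equilibrium for all large $Q$.
\item[(ii)] For $\nu=\theta\delta_0+(1-\theta)\delta_Q$ with $0\le\theta<1$, the gain is
\begin{equation}\label{eq:two}
\Lambda(Q,\theta)=D\chi(Q)\big(s(\theta Q)-s(Q)\big).
\end{equation}
There are exactly three equilibria if it exceeds one, and exactly one otherwise. There is a critical fraction $\theta_c\in(0,1)$ such that consensus exists for some $Q$ if and only if $\theta<\theta_c$.
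\item[(iii)] In (ii), for every sufficiently small $\theta>0$, the values of $Q$ for which consensus exists form a bounded interval $(Q_-(\theta),Q_+(\theta))$ with $Q_-(\theta)>0$. Moreover,
\begin{equation}\label{eq:Qplus}
Q_+(\theta)\sim\frac{4\beta^3C^4y^4}{\pi^2\sigma^4}\;\theta^{-2}\qquad(\theta\to0).
\end{equation}
\end{enumerate}
\end{theorem}

The second main theorem concerns populations in which every agent conforms to some degree.

\begin{theorem}\label{th:tail}
Suppose that $\Prob(\lambda\le x)\sim c_0x^\alpha$ as $x\downarrow0$, where $c_0,\alpha>0$.
\begin{enumerate}
\item[(i)] If $\alpha\ge3/4$, consensus exists for all large $Q$. For large $Q$, with constants that may depend on the law of $\lambda$,
\[
\Lambda(\nu_Q)\asymp
\begin{cases}
Q^{1/4},&\alpha>1,\\
Q^{1/4}/\log Q,&\alpha=1,\\
Q^{\alpha-3/4},&3/4<\alpha<1,\\
\log Q,&\alpha=3/4.
\end{cases}
\]
\item[(ii)] If $\alpha<3/4$, then $\Lambda(\nu_Q)$ has a finite limit $\Lambda_\infty(\alpha)$, which depends on the law of $\lambda$ only through $\alpha$. The function $\Lambda_\infty$ is an increasing bijection from $(0,3/4)$ onto $(0,\infty)$. Put $\alpha_c=\Lambda_\infty^{-1}(1)$. For all large $Q$, deadlock is the only equilibrium if $\alpha<\alpha_c$, and consensus exists if $\alpha>\alpha_c$. Furthermore, $\alpha_c\to3/4$ as $y\to0$.
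\item[(iii)] Let $\lambda$ have a Gamma distribution with shape $\alpha$. If $\alpha\le\alpha_c$, deadlock is the only equilibrium for \emph{every} $Q>0$. If $\alpha>\alpha_c$, there is $Q_c\in(0,\infty)$ such that deadlock is the only equilibrium for $Q<Q_c$ and consensus exists for $Q>Q_c$.
\end{enumerate}
\end{theorem}

We first sharpen Eq.~\eqref{eq:rough} to matching bounds, and then prove the two theorems.

\subsection{Matching upper and lower bounds on the gain}
Define a step function and a finite measure by
\[
R(q)=\sum_{1\le n\le\sqrt{1+q}}\frac1{A(n^2)},\qquad \bar\nu(dq)=\frac{q}{(1+q)^{7/4}}\,\nu(dq).
\]
The first measures how easily the population mean can be displaced. The second measures how strongly the choices of each type push on it.

\begin{theorem}\label{th:bounds}
Uniformly over all probability measures $\nu$ on $[0,\infty)$,
\[
\Lambda(\nu)\asymp\kappa(\nu),\qquad\text{where}\quad\kappa(\nu)=\sup_{q\ge0}\ R(q)\,\bar\nu\big([q,\infty)\big).
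\]
\end{theorem}

\begin{proof}
\textbf{Step 1: Bounds on the kernel.}
Let $q\le p$ and $N=\lfloor\sqrt{1+q}\rfloor$. For $n\le N$ we have $\mu_n+q\asymp1+q$ and $\mu_n+p\asymp1+p$. These terms of Eq.~\eqref{eq:K} therefore have a sum comparable to $R(q)/((1+q)(1+p))$. Since $A$ is nondecreasing, $R(q)\ge N/A(N^2)$, and the remaining terms sum to at most a constant times
\[
\frac1{A(N^2)(1+p)}\sum_{n>N}\frac1{n^2}\le\frac{R(q)}{N^2(1+p)}\le\frac{4R(q)}{(1+q)(1+p)}.
\]
Hence, for all $q,p\ge0$,
\[
K(q,p)\asymp\frac{\min\{R(q),R(p)\}}{(1+q)(1+p)}.
\]
The gain is the supremum of $\iint K(q,p)m(q)m(p)\,\nu(dq)\nu(dp)/\|m\|^2$ over nonzero $m\ge0$. Substituting $m=q(1+q)^{-3/4}f$ and using Lemma \ref{lem:M}(iii), we find that $\Lambda(\nu)$ is comparable to the norm of the kernel $\min\{R(q),R(p)\}$ on $L^2(\bar\nu)$.

\textbf{Step 2: This norm lies between $\kappa$ and $4\kappa$.}
This is the classical criterion for the weighted Hardy inequality \citep{kac,muck}, and we include its short proof. The test function $\mathbf 1_{[q,\infty)}$ gives the lower bound. For the upper bound, $R$ is nondecreasing and right-continuous, so $\bar\nu(R\ge x)\le\kappa/x$ for all $x>0$. Therefore
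\[
\int_{\{R\ge x\}}\sqrt R\,d\bar\nu=\sqrt x\,\bar\nu(R\ge x)+\int_x^\infty\frac{\bar\nu(R\ge x')}{2\sqrt{x'}}\,dx'\le\frac{2\kappa}{\sqrt x}.
\]
Integration over $0<x<R(q)$ gives
\[
\int\min\{R(q),R(p)\}\sqrt{R(p)}\,\bar\nu(dp)\le4\kappa\sqrt{R(q)},
\]
and Schur's test completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{th:atom}}
\begin{proof}
\textbf{Step 1: Proof of (i).}
The denominator in Eq.~\eqref{eq:rough} is at least $\Prob(\lambda=0)$. The numerator of the upper bound is $\E[Q\lambda(1+Q\lambda)^{-5/4}]$, which tends to zero by dominated convergence. Theorem \ref{th:threshold} gives uniqueness.

\textbf{Step 2: The gain for two types.}
Here $A_n=(\mu_n+\theta Q)/(\mu_n+Q)$ and $\mathcal E_\nu$ is one-dimensional. Thus
\begin{equation}\label{eq:twosum}
\Lambda(Q,\theta)=\tr B=D\chi(Q)\sum_n\frac{c_n(1-\theta)Q}{(\mu_n+\theta Q)(\mu_n+Q)}.
\end{equation}
Partial fractions and Eq.~\eqref{eq:spec} give Eq.~\eqref{eq:two}. A fixed point has the sign of $m(Q)$ throughout $(0,\infty)$, so it is either the deadlock or a consensus. The count of equilibria follows from Theorem \ref{th:threshold}.

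\textbf{Step 3: Proof of (iii).}
Let $\theta>0$ be small. We divide the values of $Q$ into three ranges.
\begin{itemize}
\item $Q\le\mu_1\theta^{-1/2}$. The derivative of the $n$th summand in Eq.~\eqref{eq:twosum} has the sign of $\mu_n^2-\theta Q^2\ge0$. Since $\chi$ is strictly increasing, $\Lambda$ increases strictly from $0$ on this range.
\item $\mu_1\theta^{-1/2}\le Q\le\theta^{-3/2}$. Here $(1+Q)/(1+\theta Q)\to\infty$ uniformly as $\theta\to0$. Since $s(q)\asymp(1+q)^{-1/2}$, we have $s(Q)\le s(\theta Q)/2$ for small $\theta$, and
\begin{equation}\label{eq:middle}
\Lambda(Q,\theta)\gtrsim Q^{1/4}(1+\theta Q)^{-1/2}\gtrsim\theta^{-1/8}.
\end{equation}
So $\Lambda>1$ on the whole range.
\item $Q\ge\theta^{-3/2}$. Here $\theta Q\ge\theta^{-1/2}$ and $s(Q)/s(\theta Q)\lesssim\sqrt\theta$. By Eq.~\eqref{eq:sasym} and Lemma \ref{lem:M}(iii), uniformly on this range as $\theta\to0$,
\[
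Q\,\partial_Q\log\Lambda=\frac14-\frac12+o(1),\qquad
\Lambda=(1+o(1))\sqrt{\frac2\pi}\;\frac{D}{\sigma\sqrt\theta\,(\beta Q)^{1/4}}.
\]
So $\Lambda$ decreases strictly to $0$ on this range.
\end{itemize}
The gain therefore equals one exactly twice, once in the first range and once in the third. Setting $\Lambda=1$ in the last display, with $D=\beta Cy$, gives Eq.~\eqref{eq:Qplus}.

\textbf{Step 4: The critical fraction.}
For $0<\theta<1$, Eq.~\eqref{eq:rough} gives
\[
\Lambda(Q,\theta)\lesssim\theta^{-1}(1-\theta)\,Q(1+Q)^{-5/4}.
\]
Hence $\max_Q\Lambda(Q,\theta)$ is attained, is continuous in $\theta$, and tends to zero as $\theta\to1$. It is strictly decreasing by Eq.~\eqref{eq:two}, and it diverges as $\theta\to0$ by Eq.~\eqref{eq:middle}. We take $\theta_c$ to be the point at which it equals one. The case $\theta=0$ follows from $\Lambda(Q,0)\ge\Lambda(Q,\theta)$.
\end{proof}

\begin{remark}\label{rem:homog}
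For $\theta=0$, the substitution $m=1-2v$ turns $G$ into the scalar map of \citet{lori}. Eq.~\eqref{eq:two} gives its slope at deadlock as $D\chi(q)(s(0)-s(q))$, so their lower bound of order $q^{1/4}$ is sharp. For every fixed $\theta\in(0,1)$ the same formula is of order $q^{-1/4}$. As a check, with their parameters $(a,b,r,C,\sigma,T,y)=(0.1,0.2,5,500,1.5,2,10)$ and $\theta=0$, it evaluates to approximately $1.00$ at their numerical threshold $q=13.78$.
\end{remark}

\subsection{Proof of Theorem \ref{th:tail}}
\begin{proof}
In Steps 1 and 2, constants may depend on the law of $\lambda$. For $\gamma,x>0$, put
\[
J_\gamma(x)=\E(1+\lambda/x)^{-\gamma}=\gamma\int_0^\infty\frac{\Prob(\lambda\le xv)}{(1+v)^{\gamma+1}}\,dv.
\]
Then $A(\mu)=J_1(\mu/Q)$ for the measure $\nu_Q$. Since $\Prob(\lambda\le x)\asymp\min(x^\alpha,1)$, we have $J_\gamma(x)\asymp1$ for $x\ge1$, and for $x\le1$
\begin{equation}\label{eq:J}
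J_\gamma(x)\asymp
\begin{cases}
x^{\min(\alpha,\gamma)},&\alpha\ne\gamma,\\
x^\gamma\log(e/x),&\alpha=\gamma.
\end{cases}
\end{equation}
We use these bounds for $\gamma=3/4$, $1$ and $7/4$.

\textbf{Step 1: The case $\alpha\ge3/4$.}
By Eq.~\eqref{eq:J}, $J_1(x')/J_1(x)\gtrsim(x'/x)^{3/4}$ for $x\le x'\le1$. For $Q\ge1$ it follows that
\[
\frac1{A(n^2)}\lesssim\frac{n^{-3/2}}{A(1)}+1,\qquad R(q)\lesssim\frac1{A(1)}+\sqrt{1+q}.
\]
The total mass of $\bar\nu$ is $W=J_{3/4}(1/Q)-J_{7/4}(1/Q)$, and $\bar\nu([q,\infty))\le\min\{W,(1+q)^{-3/4}\}$. Therefore
\[
\frac W{A(1)}\le\kappa(\nu_Q)\lesssim\frac W{A(1)}+1.
\]
By Eq.~\eqref{eq:J}, $W/A(1)\sim J_{3/4}(1/Q)/J_1(1/Q)$, and this ratio diverges at the four stated rates. Theorems \ref{th:bounds} and \ref{th:threshold} give (i).

\textbf{Step 2: Convergence for $\alpha<3/4$.}
The matrix in Eq.~\eqref{eq:B} is unchanged when $\nu$ is multiplied by a constant, because $A$ is multiplied by the same constant. The measure $c_0^{-1}Q^\alpha\nu_Q$ gives $[0,q]$ a mass that is $\lesssim q^\alpha$ and tends to $q^\alpha$. The integrands in $A_n$ and $B_{jn}$ are continuous and $O(q^{-3/4})$ at infinity. Summation over dyadic intervals shows that their tails are small uniformly in $Q$. We may therefore pass to the limit measure $\alpha q^{\alpha-1}dq$, for which $A(\mu)=\pi\alpha\mu^\alpha/\sin\pi\alpha$. Each entry $B_{jn}$ converges to
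\begin{equation}\label{eq:Balpha}
B^{\alpha}_{jn}=\frac{D\sin\pi\alpha}{\pi}\,\frac{\sqrt{c_jc_n}}{(\mu_j\mu_n)^{\alpha/2}}\int_0^\infty\frac{q^\alpha\chi(q)}{(\mu_j+q)(\mu_n+q)}\,dq.
\end{equation}
Moreover, $q\chi(q)(\mu_n+q)^{-2}\lesssim(\mu_n+q)^{-3/4}$, so that, uniformly in $Q$,
\[
B_{nn}\lesssim\mu_n^{-3/4}\,\frac{J_{3/4}(\mu_n/Q)}{J_1(\mu_n/Q)}\lesssim n^{-3/2}.
\]
Since $B_{jn}^2\le B_{jj}B_{nn}$, dominated convergence gives $B\to B^\alpha$ in the Hilbert--Schmidt norm. Hence $\Lambda(\nu_Q)\to\Lambda_\infty(\alpha):=\|B^\alpha\|$.

\textbf{Step 3: Properties of the limit.}
Substitute $q=\mu_nv$ in the diagonal entries of Eq.~\eqref{eq:Balpha}, and use $\chi(q)\asymp(1+q)^{1/4}$. Uniformly in $n$ and in $\alpha\in(0,3/4)$, this gives
\[
B^\alpha_{nn}\asymp\frac{\alpha}{3/4-\alpha}\,n^{-3/2},\qquad\text{and hence}\qquad
\Lambda_\infty(\alpha)\asymp\frac\alpha{3/4-\alpha}.
\]
The Gamma densities proportional to $q^{\alpha-1}e^{-q/Q}$ increase with $\alpha$ in the likelihood ratio order. By Lemma \ref{lem:lr} and Step 2, $\Lambda_\infty$ is nondecreasing.

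The entries in Eq.~\eqref{eq:Balpha} are holomorphic in the strip $0<\operatorname{Re}\alpha<3/4$, and are $O((jn)^{-3/4})$ locally uniformly there. So $B^\alpha$ is a holomorphic family of compact operators. For real $\alpha$ it is symmetric with strictly positive entries, and its largest eigenvalue is therefore simple and isolated. Such an eigenvalue is real analytic in the parameter \citep[Chapter VII]{kato}. Being nondecreasing and nonconstant, $\Lambda_\infty$ is strictly increasing. By the display above, it maps $(0,3/4)$ onto $(0,\infty)$.

The quantities $\mu_n$, $c_n$ and $s$ do not depend on $y$. By Lemma \ref{lem:M}(ii), the bound $\chi(q)\lesssim(1+q)^{1/4}$ is uniform in $0<y\le1$. Since $D=\beta Cy$, we get $\tr B^\alpha\to0$ as $y\to0$ for each $\alpha<3/4$. Hence $\alpha_c\to3/4$. With Theorem \ref{th:threshold}, this proves (ii).

\textbf{Step 4: Gamma distributions.}
The densities proportional to $q^{\alpha-1}e^{-q/Q}$ also increase with $Q$ in the likelihood ratio order. By Lemma \ref{lem:lr}, $\Lambda(\nu_Q)$ is strictly increasing. It tends to zero as $Q\to0$ by Eq.~\eqref{eq:rough}. By (i) and (ii), its limit as $Q\to\infty$ exceeds one exactly when $\alpha>\alpha_c$. Theorem \ref{th:threshold} gives (iii).
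\end{proof}

\subsection{Repeated loss and recovery of consensus}
Without a regular lower tail, the game need not settle into either regime.

\begin{theorem}\label{th:alt}
There is a random variable $\lambda$ with values in $(0,1]$ such that
\[
\liminf_{Q\to\infty}\Lambda(\nu_Q)=0,\qquad\limsup_{Q\to\infty}\Lambda(\nu_Q)=\infty.
\]
As $Q$ increases, the game passes infinitely often between having consensus equilibria and having deadlock as its only equilibrium.
\end{theorem}

\begin{proof}
For $j\ge1$ let $\epsilon_j=2^{-8^j}$, so that $\epsilon_{j+1}=\epsilon_j^8$. Let $\lambda=\epsilon_j^8$ with probability proportional to $\epsilon_j$. We apply Eq.~\eqref{eq:rough} along two sequences.

For $Q=\epsilon_j^{-12}$, the $j$th atom lies at $q=\epsilon_j^{-4}$, so the numerator of the lower bound is $\gtrsim\epsilon_j^4$. The denominator is
\[
\lesssim Q^{-1}\sum_{i\le j}\epsilon_i^{-7}+\sum_{i>j}\epsilon_i\lesssim\epsilon_j^5.
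\]
Hence $\Lambda(\nu_Q)\gtrsim\epsilon_j^{-1}$.

For $Q=\epsilon_j^{-7}$, the atoms with $i<j$ lie in $q\ge\epsilon_j^{-6}$. The other atoms lie in $q\le\epsilon_j$ and have total mass comparable to $\epsilon_j$. The numerator of the upper bound is thus $\lesssim\epsilon_j^{3/2}+\epsilon_j^2$, and the denominator is $\gtrsim\epsilon_j$. Hence $\Lambda(\nu_Q)\lesssim\epsilon_j^{1/2}$. The last assertion follows from Theorem \ref{th:threshold}.
\end{proof}

\section{Conclusions and Discussion}
In the symmetric two-choice min-LQG game on the line, the outcome under strong social pressure is governed by the least conformist agents. Any positive fraction of independent agents eventually makes deadlock the only equilibrium, so the limits of a vanishing independent minority and of infinite pressure do not commute. For power-law lower tails, the exponent $3/4$ separates unbounded from bounded gain. This exponent is the difference between two rates: an agent of type $q$ influences the others with weight of order $q^{-1}$, and responds to them with susceptibility of order $q^{1/4}$.

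As in \citet{lori}, stability here refers to iteration of the self-consistency map. The existence and uniqueness statements concern the equilibria themselves, and do not depend on a notion of stability. All limits in $Q$ are taken with the terminal weight $C$ fixed, so that conformity eventually outweighs the wish to arrive close to a destination. Eq.~\eqref{eq:Qplus} shows that this can require very strong pressure. For the parameters of Remark \ref{rem:homog}, the coefficient of $\theta^{-2}$ is about $2.6\times10^7$.

Two questions remain open. We proved that the consensus set in the two-type game is a single interval only for small $\theta$, and we do not know whether this holds for every $\theta<\theta_c$. Also, for a general distribution with gain above one, Theorem \ref{th:threshold} identifies the consensus equilibria but does not exclude others in which different types favor opposite destinations. The higher eigenvalues of $\mathcal L$ are a natural place to look for them.

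\appendix
\section{Appendix}
\subsection{Properties of $\mathcal H$}\label{app:H}
Since $k>0$, the operator $-\partial_t^2$ with our boundary conditions is positive. Its eigenfunctions are multiples of $\sin\omega_nt$, where $\omega_n\cot\omega_nT=-k$ and $(n-\frac12)\pi<\omega_nT<n\pi$. Normalization gives
\[
\mu_n=\frac{a^2+\omega_n^2}\beta,\qquad e_n(T)^2=\frac{2\omega_n^2}{T(\omega_n^2+k^2)+k},\qquad\sup_t|e_n(t)|\le\sqrt{\frac2T}.
\]
The eigenfunction expansion of $\Gamma_q$ therefore converges uniformly, which proves Eq.~\eqref{eq:spec}.

The function $f(t)=\int_0^T\Gamma_q(t,t')dt'\ge0$ solves $-\ddot f+\Delta^2f=1$, with $f(0)=0$ and $\dot f(T)=-kf(T)$. These conditions exclude a positive maximum at either endpoint, so $f\le\Delta^{-2}$. As $\Gamma_q\ge0$, the norm of $P_q$ on $C[0,T]$ is at most $\beta q/\Delta^2$.

\subsection{Proof of Lemma \ref{lem:M}}\label{app:M}
\begin{proof}
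\textbf{Step 1: Concavity.}
The function $F_\tau$ is odd and $|F_\tau|<1$. The distributional identity $(e^{\zeta|x|})''=\zeta^2e^{\zeta|x|}+2\zeta\delta_0$ gives $Z_\tau''=\zeta^2Z_\tau+2\zeta\varphi_\tau$, and hence
\begin{equation}\label{eq:Fprime}
F_\tau'=\zeta(1-F_\tau^2)+\frac{2\varphi_\tau}{Z_\tau}.
\end{equation}
Since $Z_\tau\ge1$, we have $0<F_\tau'\le\zeta+2\varphi_\tau(0)$. This gives the monotonicity of $M_q$, the bounds on $\chi$ in (ii), and joint continuity by dominated convergence. On $(0,\infty)$, both $F_\tau$ and $Z_\tau$ are positive and increasing, while $\varphi_\tau$ is decreasing. By Eq.~\eqref{eq:Fprime}, the bounded odd function $F_\tau''$ is negative there. For $h>0$ and $\tau=\sigma^2s(q)$ we obtain
\[
M_q''(h)=\int_0^\infty F_\tau''(z)\big[\varphi_{\rho^2}(h-z)-\varphi_{\rho^2}(h+z)\big]dz<0.
\]

\textbf{Step 2: Monotonicity of $\chi$.}
For $H\ge0$,
\[
\frac{Z_\tau(\tau H)}{\varphi_\tau(\tau H)}=2\int_0^\infty\cosh(Hx)\,e^{\zeta x-x^2/(2\tau)}\,dx.
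\]
This is strictly increasing in $\tau$ and nondecreasing in $H$. The value $F_\tau(\tau H)$ is the average of $\tanh(Hx)$ under the density on $(0,\infty)$ proportional to this integrand. Increasing $\tau$ or $H$ multiplies the density by an increasing function of $x$. Thus $F_\tau(\tau H)\ge0$ is nondecreasing in both variables. By Eq.~\eqref{eq:Fprime}, $F_\tau'(\tau H)$ is strictly decreasing in $\tau$ and nonincreasing in $H$. Now $F_\tau'$ is even, so Eq.~\eqref{eq:s} gives
\[
\chi(q)=\E F_\tau'(\tau H),\qquad\tau=\sigma^2s(q),\qquad H=\frac{\Delta\,|\xi|}{\sigma^2\sinh\Delta T}.
\]
Both $\tau$ and $H$ decrease with $q$. Hence $\chi$ is strictly increasing.

\textbf{Step 3: Asymptotics.}
Write $F_{\tau,\zeta}$ to show the dependence on $\zeta$. Rescaling gives $F_{\tau,\zeta}(z)=F_{1,\zeta\sqrt\tau}(z/\sqrt\tau)$, so that
\[
\chi(q)=\tau^{-1/2}\,\Psi\big(\zeta\sqrt\tau,\ \rho/\sqrt\tau\big),\qquad
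\Psi(\epsilon_1,\epsilon_2)=\E F'_{1,\epsilon_1}(\epsilon_2\xi).
\]
The derivatives of $F_{1,\epsilon_1}(z)$ in $(z,\epsilon_1)$ are joint cumulants of $\sgn x$, $x-z$ and $|x|-|z|$ under the density proportional to $e^{\epsilon_1|x|}\varphi_1(x-z)$. For $|\epsilon_1|\le1$, this density is at most a constant times $e^{|x-z|}\varphi_1(x-z)$. Each of these derivatives is therefore bounded uniformly in $z$. It follows that $\Psi$ is continuously differentiable near the origin, where it equals $2\varphi_1(0)=\sqrt{2/\pi}$.

By Eq.~\eqref{eq:s}, both arguments of $\Psi$ tend to zero as $q\to\infty$, and so do their images under $q\,\partial_q$. Consequently,
\[
\chi(q)\sim\sqrt{\frac{2}{\pi\sigma^2s(q)}},\qquad\frac{q\chi'(q)}{\chi(q)}=-\frac{qs'(q)}{2s(q)}+o(1).
\]
Part (iii) now follows from Eq.~\eqref{eq:sasym}.
\end{proof}

\end{document}
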